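# Asymptotically Optimal Localization-Enhancing Motions for Robot Swarms Under Bounded Odometry Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how long a swarm must move before every pair of robots has the data needed for relative localization from ranges and odometry. Lü et al. assign each of $n$ robots a circular motion according to its identity, which takes time of order $n^2$. We consider robots whose nominal displacement in one data collection is at most $q$ times the worst-case odometry error, and we require the true relative displacements of every pair to have full rank. Firstly, every strategy needs at least $\ln n/\ln\lceil q\rceil$ collections, even with centralized feedback. Secondly, for fixed dimension and $q>1$, we determine the optimal number for open-loop motions up to a factor $1+o(1)$ as $n\to\infty$. The answer is unchanged if the robots start with arbitrary headings and are delayed by arbitrary whole numbers of collections. In the plane and in space, for integer $q\ge2$, it is $(1+o(1))\log_q n$, so coordination and feedback give no first-order gain. In dimension four and higher, open-loop motions cannot attain this value. Thirdly, in the plane, insisting on perfectly conditioned data matrices multiplies the base of the logarithm by a factor that tends to $\sqrt\pi/2$ as $q\to\infty$.

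**Note to Practitioners.** Two robots with one ranging sensor each must move differently to localize one another. If any two robots may meet, each needs its own motion, and the differences must survive odometry errors. When a step can be ten times as long as its error, one step per decimal digit of the robot identity is asymptotically necessary and sufficient for the rank condition. The optimal construction is a benchmark for very large swarms. Section VI gives a simple planar design that serves 1849 robots in four steps at this error level, given a common start and orientation. Collision avoidance and turning limits are not modeled.

## I. Introduction

Relative localization from ranges and odometry allows a swarm to form shapes without external infrastructure. It depends on relative motion, which is often supplied by a persistent excitation signal [2]. Lü et al. [1] use concurrent learning [3] to replace this signal with a finite localization-enhancing motion. A pair of robots may stop once its recorded relative displacements have full rank and are well enough conditioned.

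Neighbors change during shape formation, so the motion has to work for every pair. In [1, Theorem 2], robot $i$ circles with angular velocity $1/i$. After time $2\pi ij$, the data matrix of robots $i$ and $j$ has equal eigenvalues, which is the sense in which that motion is optimal. We ask how far it can be improved. There are two difficulties.

Firstly, the robots must differ in every direction. Odometry errors can erase a small component of the relative motion and leave a mirror ambiguity. A robot cannot move at full speed in all directions at once, so one expects the plane to cost more than a line, and space to cost more than the plane.

Secondly, robots meet with different headings and at different stages of their motions. A design that works for aligned robots can fail when one of them is rotated or delayed.

We show that the second difficulty has no first-order cost. The same holds for the first in dimensions two and three, when the ratio $q$ of maximum step to maximum error is an integer. There are three contributions, all for the pairwise rank condition under worst-case errors.

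1) We identify the margin that decides whether the rank condition survives the errors, and show that it determines the far-field localization ambiguity (Theorem 1). Every strategy needs at least $\ln n/\ln\lceil q\rceil$ collections. Planar uniform circular motions need a number at least linear in $n$ (Theorem 2).

2) For fixed dimension $d\ge2$ and $q>1$, we find the exact leading constant for open-loop motions. It is unchanged by arbitrary headings and integer delays (Theorem 3). For integer $q\ge2$, it matches the lower bound for feedback strategies if and only if $d\le3$ (Theorem 4).

3) In the plane, we find the cost of requiring equal eigenvalues as $q\to\infty$. For every $q\ge37$, no design with this property attains the optimal constant (Theorem 5).

Section II reviews earlier work and Section III states the model. Sections IV and V contain the results, Section VI gives an example, and Section VII concludes. The proofs are in the Appendix.

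## II. Related Works

### A. Excitation for Relative Localization

Zhou and Roumeliotis [4] study how many ranges determine the relative pose of two robots. Nguyen and Xie [5] relate the trajectories of two robots to the Fisher information. For a vehicle and a range-bearing relay, Bagla [6] recently bounded the time needed to acquire a prescribed amount of excitation.

These results concern a single pair. The closest work on exciting all pairs is [1, Theorem 2]. We know of no earlier lower bound for this task in terms of the swarm size.

### B. Space-Time Codes

Families of matrices with full-rank differences appear in multi-antenna communication [7]. The real form of Alamouti's design [8] follows each vector by its quarter turn. Read as a motion, it already gives $O(\log n)$ collections in the plane for $q\ge2$, as in Section VI.

The main issue is therefore the leading constant. Theorem 5 shows that such orthogonal designs miss it for large $q$, even with an arbitrary outer code.

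### C. Zero-Error Capacity

Our problem amounts to zero-error communication over a channel that projects its input on an unknown direction and adds bounded noise. Gargano, Körner and Vaccaro [9] showed how to serve finitely many directed graphs with one code. Nayak and Rose [10] used such capacities to treat finite compound channels with an uninformed decoder. Their formulas involve graph capacities that are unknown in general.

We use the coding principle of [9], the epsilon entropy of Posner and Rodemich [11], and entropy splitting for perfect graphs [12]. We also use Archimedes' projection of the sphere, which is familiar from the plank problem [13]. The new steps are the reduction from localization, the evaluation of the capacity for this continuum of channels, the reflection argument for unknown headings, and the cost of equal eigenvalues.

## III. Preliminaries and Problem Overview

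### A. Notation

Consider $n\ge2$ robots in $\mathbb R^d$, $d\ge2$. As in [1], time is divided into $\varsigma$ *data collections* of duration $h\Delta t$. In collection $m$, robot $i$ commands a *nominal displacement* $u_i(m)$, which is also its odometer reading. It lies in
$$\mathbb B=\{x\in\mathbb R^d:\|x\|\le s\},\qquad s=v_{\max}h\Delta t .$$
Write $u_{ij}=u_i-u_j$. The recorded data matrix of a pair is $S_{ij}=\sum_{m=1}^{\varsigma}u_{ij}(m)u_{ij}(m)^T$. We abbreviate $[a-\varepsilon,a+\varepsilon]$ to $[a\pm\varepsilon]$.

**Assumption 1.** The true displacement of robot $i$ in collection $m$ is $u_i(m)+e_i(m)$. The errors are arbitrary subject to $\|e_i(m)\|\le\varepsilon$, where $\varepsilon>0$ and $q:=s/\varepsilon>1$.

This is a worst-case version of the parameter discussion in [1], which recommends steps more than ten times the odometry noise. It is in force throughout.

### B. Problem Overview

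A pair is *excited* if its $\varsigma$ true relative displacements span $\mathbb R^d$. This is the rank condition of [1, Assumption 1], applied to the motion that actually occurs. If it fails, the pair's ranges cannot distinguish the initial relative position from its mirror image. A strategy is *robust* if it excites every pair for all admissible errors.

An *open-loop design* gives robot $i$ a word $c_i\in\mathbb B^{\varsigma}$ and sets $u_i(m)=c_i(m)$. It is *universal* if the motions
$$u_i(m)=Q_i\,c_i(m+\tau_i),\qquad m=1,\dots,\varsigma,$$
are robust for all rotations $Q_i$ and integers $\tau_i$, with indices taken modulo $\varsigma$. Thus each robot repeats its word from an arbitrary heading, and any $\varsigma$ consecutive common collections suffice. An open-loop design is *isotropic* if every $S_{ij}$ is a multiple of the identity.

**Table I. Least numbers of collections for $n$ robots**

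| Symbol | Robust strategies allowed |
|---|---|
| $\varsigma_{\rm fb}(n)$ | A central planner chooses each step from all past true positions, possibly at random |
| $\varsigma_{\rm op}(n)$ | Open-loop designs |
| $\varsigma_{\rm un}(n)$ | Universal designs |
| $\varsigma_{\rm iso}(n)$ | Isotropic open-loop designs |

By definition, $\varsigma_{\rm fb}\le\varsigma_{\rm op}\le\min\{\varsigma_{\rm un},\varsigma_{\rm iso}\}$.

## IV. Limits of Relative Localization

### A. Excitation Margin

Fix the nominal displacements of a pair and define its *margin*
$$\gamma_{ij}=\min_{\|\theta\|=1}\ \max_{1\le m\le\varsigma}|\theta^Tu_{ij}(m)|. \tag{1}$$
Suppose that the range is measured exactly at the start and after each collection. Two initial relative positions $p,p'$ are *confusable* if admissible errors can be chosen for each so that all ranges agree. Let $A(\rho)$ be the supremum of $\|p-p'\|/(2\rho)$ over confusable positions of norm $\rho>0$. The initial range alone gives $A(\rho)\le1$.

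**Theorem 1.** *The pair is excited for all admissible errors if and only if $\gamma_{ij}>2\varepsilon$. If $\gamma_{ij}\le2\varepsilon$, then $A(\rho)=1$ for every $\rho$. If $\gamma_{ij}>2\varepsilon$, then*
$$A(\rho)\le\frac{2\varepsilon}{\gamma_{ij}}\Big(1+\frac{6s\varsigma}{\rho}\Big),\qquad \lim_{\rho\to\infty}A(\rho)=\frac{2\varepsilon}{\gamma_{ij}} .$$

*Proof:* Appendix B.

**Remark 1.** The far-field ambiguity is below $\eta\in(0,1]$ exactly when $\gamma_{ij}>2\varepsilon/\eta$. The open-loop results below therefore also describe the cost of this accuracy, with $q$ replaced by $\eta q$ when $\eta q>1$. As in [1], the estimator needs the two odometer readings in a common orientation.

### B. Lower Bounds on Data Collection

**Theorem 2.**

*(a) Let $\mathcal G$ be a graph on the robots with chromatic number $\chi(\mathcal G)>\lceil q\rceil^{\varsigma}$. There is a fixed admissible error rule under which every feedback strategy leaves some edge of $\mathcal G$ unexcited. In particular,*
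$$\varsigma_{\rm fb}(n)\ge \frac{\ln n}{\ln\lceil q\rceil}.$$

*(b) Let $d=2$. A robust design in which every nominal motion is uniform circular, with any radii, phases and angular velocities, has $\varsigma\ge n/(128q^3)$.*

*(c) Consider the rule $v_i(t)=v[\cos(t/i),\sin(t/i)]^T$ of [1], for $i=1,\dots,n$, with a common speed $v\le v_{\max}$. It is robust on $[0,T]$ only if $T>2n(n-1)/q$.*

*Proof:* Appendix C.

**Remark 2.** The errors in (a) simply round each step along one axis. The argument ignores every other direction, and the next section shows that it can nevertheless be tight. The bound concerns the pairwise rank condition and does not exclude localization through third robots.

## V. Optimal Localization-Enhancing Motion

### A. Capacity With and Without Coordination

Call a probability measure on $\mathbb B$ *radial* if it is a mixture of uniform distributions on spheres centered at the origin, with radii in $(0,s]$. Define
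$$H(\mu)=\inf_{\nu}\int-\ln\nu([x_1\pm\varepsilon])\,d\mu(x),\qquad C_d(q)=\sup_{\mu\ \rm radial}H(\mu), \tag{2}$$
where $\nu$ ranges over probability measures on $\mathbb R$. Thus $H(\mu)$ is an epsilon entropy of one coordinate of a random step. By scaling, $C_d$ depends on $s$ and $\varepsilon$ only through $q$.

**Theorem 3.** *Fix $d\ge2$ and $q>1$. Then $0<C_d(q)\le\ln\lceil q\rceil$, and*
$$\lim_{n\to\infty}\frac{\varsigma_{\rm op}(n)}{\ln n}=\lim_{n\to\infty}\frac{\varsigma_{\rm un}(n)}{\ln n}=\frac1{C_d(q)} .$$
*Moreover, for each $0<R_0<C_d(q)$ and all large $n$, there is a universal design of length at most $(\ln n)/R_0$ whose nominal trajectories are closed loops with diameter bounded independently of $n$.*

*Proof:* Appendix D.

**Remark 3.** Robots with different headings see a given direction as two different vectors $\theta,\theta'$. A step is then associated with two error intervals. The proof replaces them by their intersection and uses the reflection that exchanges $\theta$ and $\theta'$. This shows that equal headings are the worst case to first order.

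### B. Planar and Spatial Swarms

**Theorem 4.** *If $d\in\{2,3\}$, then $C_d(q)\ge\ln q$ for every $q>1$. Consequently, for these dimensions and each fixed integer $q\ge2$,*
$$\varsigma_{\rm fb}(n),\ \varsigma_{\rm op}(n),\ \varsigma_{\rm un}(n)=(1+o(1))\log_q n .$$
*If $d\ge4$ and $q\ge2$ is an integer, then $C_d(q)<\ln q$.*

*Proof:* Appendix E.

**Remark 4.** For noninteger $q$ and $d\le3$, feedback can save at most an asymptotic factor $\ln\lceil q\rceil/\ln q$. If only the edges of a known graph $\mathcal G$ must be excited, robots of the same color can share a word. For $d\le3$ and integer $q$, the optimum is then $(1+o(1))\log_q\chi(\mathcal G)$ as $\chi(\mathcal G)\to\infty$.

### C. Cost of Equal Eigenvalues

The criterion in [1, Theorem 2] is $\lambda_{\min}(S_{ij})/\lambda_{\max}(S_{ij})=1$. Imposing it on all pairs confines the words to a subspace of half the dimension, after a translation. This has a precise cost.

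**Theorem 5.** *Let $d=2$ and $q\ge2$. The limit $C_{\rm iso}(q)=\lim_{n\to\infty}(\ln n)/\varsigma_{\rm iso}(n)$ exists, and*
$$\ln\frac{\sqrt\pi\,q}{2}\ \le\ C_{\rm iso}(q)\ \le\ \ln\frac{\sqrt\pi\,q}{2}+\frac43\,q^{-2/3}.$$
*In particular, $C_{\rm iso}(q)<C_2(q)$ for $q\ge37$, and $C_2(q)-C_{\rm iso}(q)\to\ln(2/\sqrt\pi)$ as $q\to\infty$.*

*Proof:* Appendix F.

**Remark 5.** For $q\ge37$, an isotropic design thus serves only a fraction of the optimal number of robots, and this fraction is exponentially small in $\varsigma$.

## VI. Numerical Example

The construction behind Theorem 3 uses long blocks and is not intended for small swarms. The following planar design uses the quarter turn of [8].

Choose a finite set $\mathcal A\subset\mathbb B$ of at least two points, with pairwise distances greater than $2\sqrt2\,\varepsilon$. Write each identity in base $|\mathcal A|$, using the points as digits. For a digit $x$, move by $x$ and then by its quarter turn $x^\perp$. If two digits differ by $z\ne0$, then
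$$\max\{|\theta^Tz|,|\theta^Tz^\perp|\}\ge\|z\|/\sqrt2>2\varepsilon,\qquad zz^T+z^\perp z^{\perp T}=\|z\|^2I .$$
Hence the design is robust and isotropic.

For $q=10$, take the triangular lattice with spacing $10\varepsilon/\sqrt{12}>2\sqrt2\,\varepsilon$. It has 43 points in $\mathbb B$, so $2\lceil\log_{43}n\rceil$ collections suffice. Table II evaluates the formulas at the swarm sizes used in [1]. Its entries are calculated bounds, not simulation results.

**Table II. Collections for robustness in the plane, with $q=10$ and $h\Delta t=2$**

| $n$ | 25 | 50 | 100 | 200 |
|---|---|---|---|---|
| Any strategy, by Theorem 2(a) and $\varsigma\ge2$ | $\ge2$ | $\ge2$ | $\ge2$ | $\ge3$ |
| Lattice design | 2 | 4 | 4 | 4 |
| Angular velocities $1/i$, by Theorem 2(c) | $\ge61$ | $\ge246$ | $\ge991$ | $\ge3981$ |

The last row concerns the rule analyzed in [1]. The implementation there rescales and randomizes the angular velocities, so that row does not apply to it. Theorem 2(b) applies as long as the circles remain uniform.

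## VII. Conclusion

We determined the leading constant for the shortest open-loop motion that gives every pair full-rank data under bounded odometry errors. Unknown headings and integer delays do not change it. In two and three dimensions, with integer $q\ge2$, centralized feedback does not improve it, and the answer is $(1+o(1))\log_q n$ collections. In the plane, equal eigenvalues are incompatible with the optimal constant when $q\ge37$. The second-order term remains open, as does the exact value of feedback for noninteger $q$.

## Appendix: Theoretical Analysis

### A. Preliminary Lemmas

Lemma 1 is a form of the coding principle in [9]. We prove it directly by an extreme-point argument of the kind used for two-dimensional subshifts [14].

**Lemma 1.** *Let $Y$ be finite and let $f_1,\dots,f_k:Y\to\mathbb Z_W$. For every $L\ge1$ there is $\mathcal C\subseteq Y^{L^2}$ with*
$$|\mathcal C|\ge |Y|^{L^2}\,W^{-(L+k)(L+k^2)}$$
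*and the following property. For all distinct $c,c'\in\mathcal C$ and every $j$, some position $t$ has $c_t\ne c'_t$ and $f_j(c_t)=f_j(c'_t)$.*

*Proof:* Index the positions by $\Lambda=\{1,\dots,L\}^2$ and put $v_j=(j,j^2)$. For $c\in Y^\Lambda$ and $z\in\mathbb Z^2$, define
$$\Phi_c(z)=\sum_{i:\,z-v_i\in\Lambda}f_i(c_{z-v_i})\in\mathbb Z_W .$$
The sum is empty outside a fixed set of at most $(L+k)(L+k^2)$ points. Let $\mathcal C$ be a largest class of arrays with the same function $\Phi_c$. It has the stated size.

Fix distinct $c,c'\in\mathcal C$ and an index $j$. The functional $\lambda(a,b)=2ja-b$ satisfies $\lambda(v_i)=j^2-(i-j)^2$. Choose $t$ to maximize $\lambda$ among the positions where $c$ and $c'$ differ, and put $z=t+v_j$. For $i\ne j$ we have $\lambda(z-v_i)>\lambda(t)$. Hence the $i$th terms of $\Phi_c(z)$ and $\Phi_{c'}(z)$ are equal or both absent. The sums are equal, so $f_j(c_t)=f_j(c'_t)$. ∎

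Lemma 2 is the interval-graph case of entropy splitting [12].

**Lemma 2.** *Let $(I_x)_{x\in Z}$ be a nonempty finite family of nonempty compact intervals. There are a probability measure $\nu$, with all $\nu(I_x)>0$, and a random set $K\subseteq Z$ of pairwise disjoint intervals such that*
$$\Pr[x\in K]=\frac1{|Z|\,\nu(I_x)} .$$

*Proof:* Choose $\nu$ to maximize $\sum_x\ln\nu(I_x)$. The maximum is finite and attained, because points of $\mathbb R$ have only finitely many membership patterns. Moving $\nu$ toward the point mass at $t$ cannot increase the sum. Differentiation gives
$$\sum_{x:\,t\in I_x}\frac1{|Z|\,\nu(I_x)}\le1\qquad\text{for all }t .$$
Thus the vector of desired probabilities lies in the polytope $\{z\ge0:\sum_{x:t\in I_x}z_x\le1\text{ for all }t\}$. It suffices to impose the constraints at the endpoints, listed in increasing order. The constraint matrix then has consecutive ones in each column and is totally unimodular. The vertices are therefore indicator vectors of disjoint subfamilies. A convex decomposition into vertices defines $K$. ∎

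**Lemma 3.** *Let $X=-X$ be a nonempty finite set of vectors and let $F\ge2$ be an integer. For all large $\varsigma$, one can split $\{1,\dots,\varsigma\}$ into consecutive frames of length $F$ or $F+1$, and place two opposite letters of $X$, called pilots, in each frame, so that the following holds. For all $x,y\in X$ and $\tau\not\equiv0\pmod\varsigma$, some position $m$ holds the pilot $x$ while $m+\tau$ (modulo $\varsigma$) holds the pilot $y$.*

*Proof:* Fix such frames. Independently in each frame, choose a uniform ordered pair of distinct positions and a uniform letter. Write the letter in the first position and its negative in the second.

Fix $x,y,\tau$. A proper arc of $\mathbb Z_\varsigma$ is not invariant under a nonzero shift. So in each frame we can choose a position $m$ with $m+\tau$ in another frame. This gives one pair of frames for each frame. An arc of length at most $F+1$ meets at most two frames, so each frame belongs to at most three of these pairs. Greedy selection yields at least $\varsigma/(5(F+1))$ disjoint pairs.

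These pairs succeed independently, each with probability at least $((F+1)|X|)^{-2}$. The failure probability is therefore exponentially small in $\varsigma$. A union bound over fewer than $\varsigma|X|^2$ triples completes the proof. ∎

**Lemma 4** (geometric Brascamp–Lieb inequality [16]). *Let $P_m:\mathbb R^\varsigma\to\mathbb R^2$ be finitely many linear maps with $P_mP_m^T=I$ and $\sum_mP_m^TP_m=2I$. For nonnegative integrable functions $g_m$,*
$$\int_{\mathbb R^\varsigma}\prod_m g_m(P_ma)^{1/2}\,da\le\prod_m\Big(\int_{\mathbb R^2}g_m\Big)^{1/2}.$$

### B. Proof of Theorem 1

Write $u_m=u_{ij}(m)$ and $\gamma=\gamma_{ij}$. The relative errors $e_m$ range over all vectors of norm at most $2\varepsilon$.

If a unit vector $\theta$ is orthogonal to every $u_m+e_m$, then $|\theta^Tu_m|\le2\varepsilon$ for all $m$, so $\gamma\le2\varepsilon$. Conversely, suppose that $\gamma\le2\varepsilon$ and let $\theta$ attain (1). The errors $e_m=-(\theta^Tu_m)\theta$ are admissible and make the true relative motion orthogonal to $\theta$. The initial positions $\pm\rho\theta$ then give identical ranges, so $A(\rho)=1$.

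Now let $\gamma>2\varepsilon$. Put $z_m=\sum_{l\le m}u_l$ and $E_m=\sum_{l\le m}e_l$. The relative position after collection $m$ is $p_m=p+z_m+E_m$. Let a bar denote the average of the values at $m-1$ and $m$. The quantity
$$y_m=\tfrac12\big(\|p_m\|^2-\|p_{m-1}\|^2\big)-u_m^T\bar z_m$$
is determined by the data, and
$$y_m-u_m^Tp=e_m^T\bar p_m+u_m^T\bar E_m .$$
Since $\|\bar p_m\|\le\rho+4s\varsigma$, $\|u_m\|\le2s$ and $\|\bar E_m\|\le2\varepsilon\varsigma$, the right side has absolute value at most $2\varepsilon(\rho+6s\varsigma)$. Confusable positions therefore satisfy
$$\gamma\|p-p'\|\le\max_m|u_m^T(p-p')|\le4\varepsilon(\rho+6s\varsigma),$$
which is the upper bound.

For the limit, fix $0<\eta<2\varepsilon/\gamma$. Let $\theta$ attain (1), choose a unit vector $\phi\perp\theta$, and put
$$\omega_\pm=\sqrt{1-\eta^2}\,\phi\pm\eta\theta,\qquad \rho_m=\rho+\sqrt{1-\eta^2}\,\phi^Tz_m .$$
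Let $z_m^\pm$ be the component of $z_m$ orthogonal to $\omega_\pm$. For large $\rho$, the trajectories
$$p_m^\pm=\sqrt{\rho_m^2-\|z_m^\pm\|^2}\;\omega_\pm+z_m^\pm$$
start at $\rho\omega_\pm$ and have the same ranges $\rho_m$. Their cumulative errors are
$$p_m^\pm-\rho\omega_\pm-z_m=\big(\mp\eta\,\theta^Tz_m+O(1/\rho)\big)\omega_\pm .$$
Each increment has norm at most $\eta\gamma+O(1/\rho)$, which is less than $2\varepsilon$ for large $\rho$. Then $A(\rho)\ge\eta$. Let $\eta\uparrow2\varepsilon/\gamma$. ∎

### C. Proof of Theorem 2

(a) Every point of $[-s,s]$ is within $\varepsilon$ of one of the *levels*
$$-s+(2l-1)\varepsilon,\qquad l=1,\dots,\lceil q\rceil. \tag{3}$$
Let the error move the first coordinate of each nominal displacement to a nearest level. In any run, color each robot by its sequence of levels. There are at most $\lceil q\rceil^\varsigma$ colors, so some edge has endpoints of the same color. All true relative displacements of that pair have first coordinate zero.

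(b) In complex notation, $u_i(m)=a_ie^{\mathrm i\varphi_i(m-1)}$ with $|a_i|\le s$ and $\varphi_i\in[0,2\pi)$. Divide $[-s,s]^2$ into $\lceil3q\rceil^2\le16q^2$ squares of diameter at most $\varepsilon$. Divide $[0,2\pi)$ into $\lceil2\pi q\varsigma\rceil\le8q\varsigma$ intervals of length at most $1/(q\varsigma)$. If $n>128q^3\varsigma$, two robots share both a square and an interval. For them,
$$\|u_{ij}(m)\|\le|a_i-a_j|+s\varsigma|\varphi_i-\varphi_j|\le2\varepsilon$$
for every $m$, which contradicts Theorem 1.

(c) On $[0,T]$ we have $\|v_n-v_{n-1}\|\le v_{\max}T/(n(n-1))$. The margin of this pair is at most $sT/(n(n-1))$, and it must exceed $2\varepsilon$. ∎

### D. Proof of Theorem 3

Taking $\nu$ uniform on the levels (3) gives $C_d(q)\le\ln\lceil q\rceil$. For positivity, let $\mu$ be uniform on the sphere of radius $s$ and put $\beta=\mu(x_1>\varepsilon)>0$. For every $\nu$, the integral in (2) is at least
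$$-\beta\ln\nu((0,\infty))-\beta\ln\nu((-\infty,0))\ge\beta\ln4 .$$

**Lower bound on the length.** Consider a robust open-loop design. The margins are continuous and strictly exceed $2\varepsilon$, so we may perturb the design to make every $c_i(m)$ nonzero. By Theorem 1, for every unit vector $\theta$, the $n$ cubes $\prod_m[\theta^Tc_i(m)\pm\varepsilon]$ are disjoint. Their $\nu^{\otimes\varsigma}$-measures sum to at most one, so Jensen's inequality gives
$$\ln n\le\frac1n\sum_{i=1}^n\sum_{m=1}^\varsigma-\ln\nu([\theta^Tc_i(m)\pm\varepsilon]).$$
Average over uniform $\theta$. The right side becomes $\varsigma$ times the integral in (2), where $\mu$ is the equal mixture of the uniform distributions on the spheres of radii $\|c_i(m)\|$. Taking the infimum over $\nu$ gives $\ln n\le\varsigma\,C_d(q)$.

**Construction.** Fix a radial $\mu$ and numbers $R_0<R_1<R<H(\mu)$.

A *view* is a pair of unit vectors $(\theta,\psi)$ with $\psi^T\theta\ge0$. It determines
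$$\theta'=\theta-2(\psi^T\theta)\psi .$$
Every ordered pair of unit vectors $(\theta,\theta')$ arises in this way: take $\psi$ along $\theta-\theta'$, or orthogonal to $\theta$ if the two coincide. The set of views is compact. For a given view, define
$$I(x)=[\theta^Tx\pm\varepsilon]\cap[\theta'^Tx\pm\varepsilon].$$
Let $\sigma(x)=+$ if $\psi^Tx\ge0$, and $\sigma(x)=-$ otherwise. Since $\theta^Tx-\theta'^Tx=2(\psi^T\theta)(\psi^Tx)$,
$$I(x)=\begin{cases}[\theta^Tx-\varepsilon,\ \theta'^Tx+\varepsilon],&\sigma(x)=+,\\ [\theta'^Tx-\varepsilon,\ \theta^Tx+\varepsilon],&\sigma(x)=-,\end{cases} \tag{4}$$
where an interval with reversed endpoints is empty. An ordered pair $(x,y)$ is *separated* if $|\theta^Tx-\theta'^Ty|>2\varepsilon$.

*Step 1: A finite alphabet.* We claim that there is a finite set $X=-X\subset\mathbb B$, of size $M\ge e^R$, with two properties.

(i) For every unit vector $\theta$, some $x\in X$ has $\theta^Tx>\varepsilon$.

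(ii) For every view and all probability measures $\nu_+,\nu_-$ on $\mathbb R$,
$$\frac1M\sum_{x\in X}-\ln\nu_{\sigma(x)}(I(x))\ge R. \tag{5}$$

Since $s>\varepsilon$, some finite symmetric set satisfies (i). Form $X_k$ by adding to it the first $k$ terms of an independent sample from $\mu$ and their negatives. The measure $\mu$ is symmetric and has no atoms. We can therefore fix a realization in which $|X_k|\to\infty$ and the uniform measures on $X_k$ converge weakly to $\mu$.

Suppose that (5) fails for all large $k$, with views $(\theta_k,\psi_k)$ and measures $\nu_{\pm,k}$. We may assume that these measures are supported on $[-s-\varepsilon,s+\varepsilon]$, which contains every $I(x)$. Along a subsequence, the views converge to $(\theta,\psi)$ and the measures converge weakly to $\nu_\pm$. By Skorokhod's theorem, there are random points $\xi_k$, uniform on $X_k$, that converge almost surely to a point $\xi$ of law $\mu$.

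Almost surely $\psi^T\xi\ne0$, so eventually $\sigma_k(\xi_k)=\sigma(\xi)$. For $\eta>0$, let $I^\eta$ be defined as $I$ with $\varepsilon+\eta$ in place of $\varepsilon$. Eventually $I_k(\xi_k)$ lies in the closed set $I^\eta(\xi)$. The portmanteau theorem, followed by $\eta\downarrow0$, gives
$$\limsup_k\nu_{\sigma_k(\xi_k),k}(I_k(\xi_k))\le\nu_{\sigma(\xi)}(I(\xi)).$$
Fatou's lemma now yields $\mathbb E[-\ln\nu_{\sigma(\xi)}(I(\xi))]\le R$.

Reflection in $\psi^\perp$ preserves $\mu$, leaves $I(x)$ unchanged, and reverses $\sigma(x)$ almost everywhere. Hence
$$\mathbb E[-\ln\nu_{\sigma(\xi)}(I(\xi))]=\frac12\sum_{\sigma=\pm}\int-\ln\nu_\sigma(I(x))\,d\mu(x)\ge H(\mu),$$
because $I(x)\subseteq[\theta^Tx\pm\varepsilon]$ and $\mu$ is radial. This contradicts $R<H(\mu)$ and proves the claim.

*Step 2: A labeling for one view.* Call a view *regular* if $I(x)\ne\emptyset$ for all $x\in X$, and fix such a view. A *chain* is a set of letters of the same sign with pairwise disjoint intervals. Rank the letters of a positive chain $1,2,\dots$ from left to right, and those of a negative chain from right to left. By (4), $(x,y)$ is separated whenever $x$ has higher rank than $y$ in a chain.

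Apply Lemma 2 to each nonempty class $X_\sigma=\{x\in X:\sigma(x)=\sigma\}$, obtaining $\nu_\sigma$ and a random chain. Choose the class $\sigma$ with probability $|X_\sigma|/M$. The resulting random chain $K$ satisfies
$$\Pr[x\in K]=\frac1{M\,\nu_{\sigma(x)}(I(x))} .$$

Let $b$ be a multiple of $M$, and let $Y\subset X^b$ consist of the words in which each letter occurs $b/M$ times. This is a largest composition class, so $|Y|\ge M^b(b+1)^{-M}$. By (5), a product of $b$ independent copies of $K$ contains a given word of $Y$ with probability at least $M^{-b}e^{bR}$. Take
$$D=\big\lceil M^be^{-bR}(b\ln M+1)\big\rceil$$
independent products. The expected number of uncovered words is at most $1/e$, so some $D$ products of chains cover $Y$.

Label each word by the first product containing it and by the sum of the ranks of its letters in that product. This uses at most $W=bMD$ labels. Suppose that $y\ne y'$ have the same label. Their rank vectors differ but have equal sums, so $y_l$ has higher rank than $y'_l$ for some $l$. Thus $(y_l,y'_l)$ is separated.

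*Step 3: All regular views at once.* The set $Y$ and the number $W$ do not depend on the view, and
$$\liminf_{b\to\infty}\frac1b\ln\frac{|Y|}{W}\ge R .$$
Fix $b$ with $|Y|/W>e^{bR_1}$. There are only finitely many maps $Y\to\mathbb Z_W$, so Lemma 1 applies to the labelings of all regular views together. For large $L$ it gives a set $\mathcal C\subseteq Y^{L^2}$ of words of length $\ell=bL^2$ over $X$, with $|\mathcal C|\ge e^{R_1\ell}$. By Step 2, in every regular view, every ordered pair of distinct words of $\mathcal C$ is separated at some position.

*Step 4: The design.* Choose $F$ with $(1-2/F)R_1>R_0$, and put $\varsigma=\lfloor(\ln n)/R_0\rfloor$. Give all robots the same pilots from Lemma 3. They occupy at most $2\varsigma/F$ positions. In the remaining positions, in order, write $g=\lfloor(1-2/F)\varsigma/\ell\rfloor$ words of $\mathcal C$ and then zeros. For large $n$ we have $|\mathcal C|^g\ge n$, so the robots can receive distinct sequences.

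Fix robots $i\ne j$, their rotations and delays, and a unit vector $\vartheta$. Put $\theta=Q_i^T\vartheta$, $\theta'=Q_j^T\vartheta$ and $\tau=\tau_j-\tau_i$, and choose a corresponding view. We need a position $m$ at which $(c_i(m),c_j(m+\tau))$ is separated.

*Case 1: $\tau\not\equiv0\pmod\varsigma$.* By (i), there are letters with $\theta^Tx>\varepsilon$ and $\theta'^Ty<-\varepsilon$. Lemma 3 supplies these pilots at positions $m$ and $m+\tau$.

*Case 2: $\tau\equiv0$ and the view is not regular.* Some letter has $I(x)=\emptyset$, so $(x,x)$ is separated. This letter occurs as a pilot.

*Case 3: $\tau\equiv0$ and the view is regular.* The robots differ in one of their $g$ words, and Step 3 applies.

The minimum in (1) is attained, so $\gamma_{ij}>2\varepsilon$. By Theorem 1, the design is universal.

Finally, every block in $Y$ sums to zero because $X=-X$, and the two pilots in each frame cancel. Every partial sum of $c_i$ therefore has norm at most $(b+1)s$, and the full sum is zero. With straight motion during each collection, the trajectory is a closed loop of diameter at most $2(b+1)s$. Letting $R_0\uparrow C_d(q)$ gives both limits. ∎

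### E. Proof of Theorem 4

For $d=3$, let $\mu$ be uniform on the sphere of radius $s$. For $d=2$, let $\mu$ be the orthogonal projection of that measure onto a plane. Both are radial. By Archimedes' theorem, $x_1$ is uniform on $[-s,s]$ in both cases. Fubini's theorem gives, for every $\nu$,
$$\int\nu([x_1\pm\varepsilon])\,d\mu(x)\le\frac{2\varepsilon}{2s}=\frac1q .$$
Jensen's inequality yields $H(\mu)\ge\ln q$. The statement for integer $q$ follows from Theorems 2(a) and 3.

Now let $d\ge4$ and let $q\ge2$ be an integer. The first coordinate $\Theta$ of a uniform unit vector has density proportional to $(1-t^2)^{(d-3)/2}$, which is strictly decreasing in $|t|$. Thus $\alpha:=\Pr[|\Theta|\le1/q]>1/q$. Every radial $\mu$ satisfies $\mu(|x_1|\le\varepsilon)\ge\alpha$.

Let $\nu$ put mass $(1-t)/q$ on each level (3) and an additional mass $t$ at zero. Substitution in (2) gives
$$C_d(q)\le\ln q-(1-\alpha)\ln(1-t)-\alpha\ln(1-t+qt).$$
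At $t=0$, the right side equals $\ln q$ and has derivative $1-\alpha q<0$. Hence $C_d(q)<\ln q$. ∎

### F. Proof of Theorem 5

Concatenating the words of two robust isotropic designs in all possible ways gives another such design. The sizes multiply and the lengths add. Taking powers of a design shows that the limit exists and equals the supremum of $(\ln n)/\varsigma$ over these designs. The construction below shows that they exist.

**Upper bound.** We use Lemma 4 in the manner of Ball's bound for sections of a cube [15]. By squaring the design, assume that $\varsigma$ is even. Regard $c_i-c_1$ as a vector $w_i\in\mathbb C^\varsigma$, and let $B(w,w')=\sum_mw(m)w'(m)$, without conjugation.

The matrix $S_{ij}$ is a multiple of the identity exactly when $B(w_i-w_j,w_i-w_j)=0$. Since $w_1=0$, polarization shows that $B$ vanishes on the complex span $\mathcal W$ of the $w_i$. We may enlarge $\mathcal W$ to dimension $\varsigma/2$ while keeping this property. Indeed, below that dimension the quotient of its $B$-orthogonal complement by $\mathcal W$ has dimension at least two, and so contains a nonzero null vector.

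Every $a+\mathrm ia'\in\mathcal W$, with $a,a'$ real, satisfies $\|a\|=\|a'\|$ and $a^Ta'=0$. The real-part map $\mathcal W\to\mathbb R^\varsigma$ is therefore injective, and it is bijective by dimension. Thus $a'=Ja$ for an orthogonal skew-symmetric matrix $J$. The maps
$$P_ma=(a_m,(Ja)_m)$$
satisfy $P_mP_m^T=I$ and $\sum_mP_m^TP_m=I+J^TJ=2I$. With $a^i=\operatorname{Re}w_i$, we have $c_i(m)=c_1(m)+P_ma^i$. Robustness along the first axis makes the cubes $a^i+[-\varepsilon,\varepsilon]^\varsigma$ disjoint.

For $t>0$, define
$$g(x)=\exp\Big(-\frac{\max\{\|x\|-s,0\}^2}{t^2}\Big),\qquad G(a)=\prod_{m=1}^\varsigma g(c_1(m)+P_ma)^{1/2}.$$
We have $\int g=\pi s^2+\pi^{3/2}st+\pi t^2\le\pi(s+t)^2$. Lemma 4 gives $\int G\le(\sqrt\pi(s+t))^\varsigma$.

Since $\|c_i(m)\|\le s$,
$$G(a^i+z)\ge\exp\Big(-\sum_m\frac{\|P_mz\|^2}{2t^2}\Big)=e^{-\|z\|^2/t^2}.$$
By Jensen's inequality, each cube contributes at least $(2\varepsilon)^\varsigma e^{-\varsigma\varepsilon^2/(3t^2)}$ to $\int G$. Therefore
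$$\frac{\ln n}{\varsigma}\le\ln\frac{\sqrt\pi(s+t)}{2\varepsilon}+\frac{\varepsilon^2}{3t^2}.$$
Take $t=\varepsilon q^{1/3}$ and use $\ln(1+q^{-2/3})\le q^{-2/3}$.

**Lower bound.** For small $\eta>0$, let $Y=\mathbb B\cap\eta^2\mathbb Z^2$ and $N=\lceil2\varepsilon/\eta\rceil+1$. Given a unit vector $\theta$, tile the plane by half-open squares of side $\eta$ aligned with $\theta$ and $\theta^\perp$. An area comparison shows that each square contains at most $(1+2\eta)^2\eta^{-2}$ points of $Y$.

Label a point by the two indices of its square modulo $N$ and by its serial number within that square. This uses at most $W=N^2\lfloor(1+2\eta)^2\eta^{-2}\rfloor$ labels. The difference $z$ of two distinct points with the same label satisfies
$$\max\{|\theta^Tz|,|\theta^Tz^\perp|\}>(N-1)\eta\ge2\varepsilon. \tag{6}$$

Apply Lemma 1 to the finitely many labelings obtained as $\theta$ varies. Execute each letter $x$ as the two displacements $x,x^\perp$. The resulting design has length $2L^2$. It is isotropic as in Section VI and robust by (6). Letting $L\to\infty$ gives $C_{\rm iso}(q)\ge\frac12\ln(|Y|/W)$. As $\eta\to0$,
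$$|Y|\sim\pi s^2\eta^{-4},\qquad W\sim4\varepsilon^2\eta^{-4},$$
so $C_{\rm iso}(q)\ge\frac12\ln(\pi q^2/4)$.

The last two assertions follow from $\frac43\,37^{-2/3}<0.1202<\ln(2/\sqrt\pi)$ and $\ln q\le C_2(q)\le\ln\lceil q\rceil$. ∎

## References

[1] J. Lü, K. Ze, S. Yue, K. Liu, W. Wang, and G. Sun, "Concurrent-learning based relative localization in shape formation of robot swarms," arXiv:2410.06052, 2024.

[2] T.-M. Nguyen, Z. Qiu, T. H. Nguyen, M. Cao, and L. Xie, "Persistently excited adaptive relative localization and time-varying formation of robot swarms," *IEEE Trans. Robot.*, vol. 36, 2020.

[3] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conf. Decision and Control*, 2010.

[4] X. S. Zhou and S. I. Roumeliotis, "Robot-to-robot relative pose estimation from range measurements," *IEEE Trans. Robot.*, vol. 24, 2008.

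[5] T. H. Nguyen and L. Xie, "Relative transformation estimation based on fusion of odometry and UWB ranging data," *IEEE Trans. Robot.*, vol. 39, 2023.

[6] Y. Bagla, "Excitation-supervised closed-loop self-calibration and target seeking for an unknown-pose range-bearing relay," arXiv:2608.12528, 2026.

[7] V. Tarokh, N. Seshadri, and A. R. Calderbank, "Space-time codes for high data rate wireless communication: Performance criterion and code construction," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[8] S. M. Alamouti, "A simple transmit diversity technique for wireless communications," *IEEE J. Sel. Areas Commun.*, vol. 16, 1998.

[9] L. Gargano, J. Körner, and U. Vaccaro, "Capacities: From information theory to extremal set theory," *J. Combin. Theory Ser. A*, vol. 68, 1994.

[10] J. Nayak and K. Rose, "Graph capacities and zero-error transmission over compound channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

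[11] E. C. Posner and E. R. Rodemich, "Epsilon entropy and data compression," *Ann. Math. Statist.*, vol. 42, 1971.

[12] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, vol. 10, 1990.

[13] R. J. Gardner, "Relative width measures and the plank problem," *Pacific J. Math.*, vol. 135, 1988.

[14] V. Salo, "Cutting corners," *J. Comput. Syst. Sci.*, vol. 128, 2022.

[15] K. Ball, "Volumes of sections of cubes and related problems," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376. Springer, 1989.

[16] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.
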